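# Fitting Intersecting Communities at Every Rank: A Fully Constructive Weak Regularity Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intersecting community graph (ICG) replaces a large graph by a signed sum of $K$ overlapping cliques, on which neural networks run in time linear in the number of nodes. An ICG fitted in Frobenius norm is known to be accurate in cut metric, provided that its rank is drawn at random and a non-convex problem is solved almost optimally. We remove both conditions. For the affiliation model used in practice, near-minimizers attain the optimal rate $K^{-1/2}$ at *every* rank, even in spectral norm. So do all local minima with enough communities of each sign. For general affiliation models the unmodified loss can fail at a prescribed rank, but a dropout penalty restores the guarantee, with a sharp constant. Finally, randomly perturbed gradient descent with weight decay provably reaches the optimal rate, in a number of iterations that grows only polylogarithmically with the graph size.

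## 1 Introduction

The cost of message passing grows with the number of edges, which limits its use on large non-sparse graphs. Finkelshtein, Ceylan, Bronstein and Levie [1] avoid this cost by fitting an ICG to the graph once and then learning on the ICG. Their main theorem, a *semi-constructive* weak regularity lemma, shows that minimizing the Frobenius error gives a small error in cut metric. Kouchly et al. [2] extend it to directed graphs and to norms that give less weight to non-edges.

**Context.** Both theorems draw the rank at random and may fail for the rank that is drawn. Both also assume an almost globally optimal fit. In practice one fixes the rank and runs gradient descent (GD), so neither hypothesis is known to hold.

**Challenges and techniques.** Closing this gap raises two questions.

*How can a prescribed rank be handled?* The existing proofs show that, for most ranks, one extra community gains little. We show instead that at every rank some part of the approximation is cheap to delete. Communities may cancel one another, so deleting any single one can be expensive. We get around this either by a change of basis that costs two communities, or by a penalty that prevents large cancellations.

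*How can global optimality be avoided?* We turn a badly approximated cut into a direction of negative curvature of the loss. This requires no comparison with the global minimum, so it works for arbitrary entry weights.

**Contributions.**

- We prove the guarantee of [1] at every rank, with no failure probability and in spectral norm, for all affiliation models with non-empty interior (Theorem 3.1).
- We show that some assumption on the model is necessary (Proposition 3.2). With dropout, none is needed, and local optimality suffices (Theorem 3.3).
- We bound the error at local minima of the original loss (Theorem 4.1) and, with weight decay, of every weighted loss (Theorem 4.2).
- We prove that perturbed GD reaches the optimal rate, in nearly linear time for fixed $K$ (Theorem 4.3). In the setting of [2] it takes polynomial time.

## 2 A primer on graph-signals and weighted norms

**Graph-signals.** A graph-signal is a pair $g=(A,S)$, where $A\in[0,1]^{N\times N}$ is symmetric and non-zero and $S\in\mathbb R^{N\times D}$. Loops are allowed. Put $E=\sum_{i,j}a_{ij}^2$. We write $|\cdot|$ for the Euclidean norm and $\sigma_j$ for the $j$-th largest singular value, with $\sigma_j=0$ for $j>N$.

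**Frobenius and cut norms.** Fix weights $w_{ij}=w_{ji}\ge0$ and $\nu_i\ge0$, of total mass $\Lambda=\sum_{i,j}w_{ij}+\sum_i\nu_i$. Define

$$\|(B,Z)\|_{\rm F}^2=\sum_{i,j}w_{ij}b_{ij}^2+\sum_{i,d}\nu_iz_{id}^2,$$

$$\|(B,Z)\|_\square=\max_{U,V\subseteq[N]}\Big|\sum_{i\in U,\,j\in V}w_{ij}b_{ij}\Big|+\frac1D\sum_{d=1}^D\max_{U\subseteq[N]}\Big|\sum_{i\in U}\nu_iz_{id}\Big|.$$

The inner product of the Frobenius norm is denoted by $\langle\cdot,\cdot\rangle$.

The norms of [1] come from the *standard weights* $w_{ij}=\alpha/E$ and $\nu_i=\beta/N$, where $\alpha>0$, $\beta\ge0$ and $\alpha+\beta=1$. When $\beta=0$ we omit the signal and set $D=0$. For these weights $\Lambda\le N^2/E$. Moreover, $\|g\|_{\rm F}\le1$ if $\frac1N\sum_{i,d}s_{id}^2\le1$, which is the normalization used in the proof in [1].

The *densifying weights* of [2] are defined for unweighted graphs and a parameter $\Gamma>0$. They equal $1/E$ on edges and $\Gamma/(N^2-E)$ on non-edges. Without a signal they give $\Lambda=1+\Gamma$ and $\|g\|_{\rm F}=1$.

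Weights are standard unless we say otherwise.

**Spectral norm.** For standard weights put

$$\|(B,Z)\|_{\rm op}^2=\frac\alpha E\sigma_1(B)^2+\frac\beta N\sigma_1(Z)^2.$$

Indicator vectors have length at most $\sqrt N$. Hence, by Cauchy–Schwarz,

$$\|(B,Z)\|_\square\le\frac{\alpha N}E\sigma_1(B)+\frac\beta{\sqrt N}\sigma_1(Z)\le\frac N{\sqrt E}\|(B,Z)\|_{\rm op}.\tag{1}$$

## 3 Approximation of graphs at every rank

### 3.1 Intersecting community graphs

Following [1], a *soft affiliation model* is a set $\mathcal Q\subseteq\mathbb R^N$ containing $\{0,1\}^N$. Let $[\mathcal Q]$ consist of the pairs $(rqq^\top,qf^\top)$ with $q\in\mathcal Q$, $r\in\mathbb R$ and $f\in\mathbb R^D$. Let $[\mathcal Q]_K$ consist of the sums of $K$ such pairs. These are the ICGs

$$h=(C,P)=(Q\operatorname{diag}(r)Q^\top,\ QF),$$

where the $K$ columns of $Q$ lie in $\mathcal Q$. The model used for fitting in [1] is $[0,1]^N$. We call $h\in[\mathcal Q]_K$ a *$\delta$-minimizer* if

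$$\|g-h\|_{\rm F}\le(1+\delta)\inf_{h'\in[\mathcal Q]_K}\|g-h'\|_{\rm F}.$$

For $\|g\|_{\rm F}\le1$, Theorem 3.1 of [1] reads as follows. Let $R\ge1$ with $K/R\in\mathbb N$, and draw $m$ uniformly from $[K]$. With probability at least $1-1/R$, every $\delta$-minimizer $h\in[\mathcal Q]_m$ satisfies

$$\|g-h\|_\square\le\frac{3N}{2\sqrt E}\sqrt{\frac RK+\delta}.\tag{2}$$

Theorem 4.1 of [2] has the same form for densifying weights. Its bound is $\sqrt{2+\Gamma}\sqrt{\delta+R(1+\delta)/K}$, with the factor $1+\delta$ applied to the squared error.

### 3.2 The Weak Regularity Lemma at a prescribed rank

**Theorem 3.1.** *Let $\mathcal Q$ be a soft affiliation model with non-empty interior, such as $[0,1]^N$. For every $K\ge2$ and $\delta\ge0$, every $\delta$-minimizer $h\in[\mathcal Q]_K$ satisfies*

$$\|g-h\|_\square\le\frac N{\sqrt E}\|g-h\|_{\rm op}\le\frac N{\sqrt E}\,\|g\|_{\rm F}\sqrt{\frac4{K+2}+2\delta+\delta^2}.\tag{3}$$

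*If $K\ge2D+2$, then also*

$$\|g-h\|_{\rm op}^2\le\frac{4\alpha}E\,\sigma_{K-2D-1}(A)^2+(2\delta+\delta^2)\|g\|_{\rm F}^2.\tag{4}$$

The proof is in Appendix A. With the same budget of $K$ communities, (3) is smaller than (2) whenever $R\ge2$ and $\delta\le1/4$, and it holds with certainty. The spectral bound controls the error on each block $U\times V$ in proportion to $\sqrt{|U||V|}$. Bound (4) adapts to the graph: if the spectrum decays quickly, it can be small even for $K<N^2/E$.

### 3.3 Arbitrary affiliation models

The assumption on $\mathcal Q$ cannot simply be dropped.

**Proposition 3.2.** *There is a constant $c>0$ with the following property. For every even $K\ge6$ there are a weighted graph with $E\ge N^2/9$ and no signal, and a finite soft affiliation model $\mathcal Q$, such that every $\frac12$-minimizer $h\in[\mathcal Q]_K$ has $\|g-h\|_\square\ge c$.*

The construction, in Appendix B, uses very large communities that nearly cancel. To exclude these, consider

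$$\Phi(h_1,\dots,h_K)=\Big\|g-\sum_kh_k\Big\|_{\rm F}^2+\sum_k\|h_k\|_{\rm F}^2,\qquad h_k\in[\mathcal Q].$$

This is the expected squared error under *dropout*, where each community is independently deleted or doubled with probability $1/2$. Call a tuple *$\gamma$-stable* if replacing a single $h_k$ by another element of $[\mathcal Q]$ never lowers $\Phi$ by more than $\gamma\|g\|_{\rm F}^2$.

**Theorem 3.3.** *For every soft affiliation model, every $K\ge1$ and every $\gamma$-stable tuple,*

$$\Big\|g-\sum_kh_k\Big\|_\square\le\Big(\frac{\sqrt\alpha\,N}{\sqrt E}+\sqrt\beta\Big)\|g\|_{\rm F}\sqrt{\frac1{K+1}+2\gamma}.$$

The proof is in Appendix C. The theorem covers hard communities, $\mathcal Q=\{0,1\}^N$. A tuple with $\Phi\le(1+\gamma)\inf\Phi$ is $\gamma$-stable. For $\gamma>0$, local search from the zero tuple reaches a $\gamma$-stable one after at most $1/\gamma$ replacements.

The underlying Lemma C.1 holds in any Hilbert space. Applied to the directed blocks $ruv^\top$ and the densifying weights of [2], without a signal, it gives cut error at most $\sqrt{1+\Gamma}\sqrt{1/(K+1)+2\gamma}$ at every rank.

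**Tightness.** Let $\beta=0$ and $A=I_K\oplus\frac1{N-K}\mathbf 1\mathbf 1^\top$, so that $E=K+1$. The matrix $I_K\oplus0$ is a best rank-$K$ approximation of $A$, hence an exact minimizer in every model.

The tuple $h_k=\frac12e_ke_k^\top$ is $0$-stable. Indeed, for $M=A-\sum_{j\ne k}h_j$,

$$\|M-u\|_{\rm F}^2+\|u\|_{\rm F}^2=\tfrac12\|M\|_{\rm F}^2+\tfrac12\|M-2u\|_{\rm F}^2,$$

and $2h_k$ is a best rank-one approximation of $M$.

Both ICGs have cut error at least $(N-K)/(K+1)$. Letting $N\to\infty$ shows that Theorem 3.3 has the best possible constant for $\beta=\gamma=0$, and that (3) is tight within a factor of $2$ for $\delta=0$.

## 4 Fitting ICGs to graphs without an oracle

### 4.1 Local minima of the Frobenius loss

In [1], the loss $\|g-h\|_{\rm F}^2$ is minimized over $r$, $F$ and the logits of $Q\in(0,1)^{N\times K}$. Our first result concerns exactly this problem.

**Theorem 4.1.** *Suppose that at $(Q,r,F)$ this loss has zero gradient and positive semidefinite Hessian. If at least $K_0>D$ of the magnitudes $r_k$ are positive and at least $K_0$ are negative, then*

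$$\|g-h\|_{\rm op}\le\sqrt{\frac{3\alpha}E}\,\sigma_{K_0-D}(A),\qquad\text{and hence}\qquad\|g-h\|_\square\le\frac N{\sqrt E}\sqrt{\frac3{K_0-D}}.$$

Appendix D gives the proof, together with a local minimum of constant cut error in which all magnitudes are positive. The theorem does not say that GD reaches a good point, since signs may change and logits may diverge. We therefore fix alternating magnitudes and add weight decay.

### 4.2 Weight decay and arbitrary weights

Let the weights be arbitrary, with $\|g\|_{\rm F}>0$ and

$$\pi_i:=\Lambda^{-1}\Big(\nu_i+\sum_jw_{ij}\Big)>0\quad\text{for all }i.$$

Put $\|x\|_\pi^2=\sum_i\pi_ix_i^2$. Let $K\ge4$ be even, and set $\varepsilon=\|g\|_{\rm F}/\sqrt{\Lambda K}$. The parameters are $\theta=(x_k,y_k)_{k=1}^K$, with $x_k\in\mathbb R^N$ and $y_k\in\mathbb R^D$, normed by $\|\theta\|^2=\sum_k(\|x_k\|_\pi^2+|y_k|^2)$.

For a gain $\kappa>0$, let $h(\theta)$ be the ICG with

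$$q_k=\operatorname{Sigmoid}(\kappa x_k),\qquad r_k=(-1)^k\frac\varepsilon{\kappa^2},\qquad f_k=\frac\varepsilon{4\kappa}y_k.$$

We use the loss

$$L(\theta)=K\,\frac{\|g-h(\theta)\|_{\rm F}^2}{\|g\|_{\rm F}^2}+\frac12\|\theta\|^2.$$

It is coercive, and $L(0)=K$. Let $\Theta_0$ be the subspace of *centered* parameters, defined by $\sum_k(-1)^kx_k=0$ and $\sum_ky_k=0$.

**Theorem 4.2.** *Let $\kappa^2\le1/(50K)$. Suppose that $L(\theta)\le2K$ and $\nabla^2L(\theta)[\xi,\xi]\ge-\frac14\|\xi\|^2$ for all $\xi\in\Theta_0$. Then*

$$\|g-h(\theta)\|_\square\le45\sqrt{\frac\Lambda K}\,\|g\|_{\rm F}.\tag{5}$$

*Without a signal, $45$ may be replaced by $25$.*

The proof is in Appendix E. In particular, (5) holds at every local minimum whose loss is at most $2L(0)$.

### 4.3 Fitting an ICG with perturbed gradient descent

Let $\pi_{\min}=\min_i\pi_i$ and $\Xi=\max\{1,\max_{i,j}w_{ij}/(\Lambda\pi_i\pi_j)\}$. Always $\Xi\le1/\pi_{\min}$, and $\Xi=1$ for standard weights. Given $0<p<1$ and large absolute constants $c_1,c_2$, set

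$$\kappa=\frac{\pi_{\min}}{4K},\qquad H=c_1\Xi K^{3/2},\qquad T=\Big\lceil c_2H\log\frac{H(N+D)}p\Big\rceil,\qquad\Delta=\frac1{200T^3}.$$

The algorithm runs in the Euclidean space $(\Theta_0,\|\cdot\|)$. It starts at $\theta=0$ and repeats the following round.

1. Add to $\theta$ a uniformly random vector from the ball of radius $\Delta/H$.
2. From this point, take $T$ gradient steps on $L$ with step size $1/H$, reaching $\theta'$.
3. If $L(\theta')\le L(\theta)-\Delta$, replace $\theta$ by $\theta'$. Otherwise, stop and output $h(\theta)$.

**Theorem 4.3.** *The algorithm stops after*

$$O\big(\Xi^4K^7\log^4(\Xi K(N+D)/p)\big)$$

*gradient steps. With probability at least $1-p$, its output satisfies (5).*

The proof is in Appendix F.

For standard weights, the graph part of a gradient costs $O(K\operatorname{nnz}(A)+K^2N)$ operations [1, Proposition 4.1], and the signal part costs $O(KND)$. So cut error $O(N\|g\|_{\rm F}/\sqrt{EK})$ is reached in $\operatorname{poly}(K)\cdot(\operatorname{nnz}(A)+N+ND)$ arithmetic operations, up to logarithmic factors. In contrast to (2), the error bound does not depend on the failure probability.

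**Directed graphs.** Give each node an outgoing and an incoming copy. Give the pair $(i_{\rm out},j_{\rm in})$ and its reverse the entry $a_{ij}$ and half the densifying weight of $(i,j)$. Give all other pairs weight zero.

The out–in block of an ICG on this doubled graph is an intersecting block graph in the sense of [2]. Taking both test sets to be $U_{\rm out}\cup V_{\rm in}$ recovers its error on $U\times V$. Hence GD fits any directed graph with densifying cut error at most $25\sqrt{(1+\Gamma)/K}$. For fixed $\Gamma$ we have $1/\pi_{\min}=O(N)$, so the running time is polynomial.

## 5 Related work

**The Weak Regularity Lemma.** The lemma is due to Frieze and Kannan [3], and its Hilbert space form to Lovász and Szegedy [4]. Efficient greedy constructions use semidefinite programming [5] or deterministic spectral tests [6, 7]. The recent algorithm of Ivan and Vladu [7] reaches additive error $\epsilon N^2$ with $O(\epsilon^{-2}\log^2(1/\epsilon))$ cut matrices. For standard weights, a truncated eigendecomposition also gives the rate $K^{-1/2}$ [1]. The rate itself is therefore classical. Our contribution is to prove it for minimizers at a prescribed rank, for local minima, and for GD, where the closest results are [1, 2].

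**Exceptional model sizes.** Błasiok et al. [8] meet a similar exceptional set of sizes in multicalibration. They avoid it by making the size a penalized variable, whereas Theorem 3.3 keeps the size fixed. The identity between dropout and a quadratic penalty appears in [9]. Replacement steps and ridge penalties have been used in sparse optimization [10, 11].

**Non-negative factors.** Three non-negative communities per eigenvector are used in [1, 12]. Lemma A.1 uses one per eigenvector, plus two overall. It is a symmetric analogue of the observation of Gillis and Kumar [13] that semi-nonnegative factorization needs only one extra factor.

**Non-convex landscapes.** Weighted low-rank approximation is NP-hard [14], and results excluding spurious local minima assume conditions such as nearly constant weights [15]. Perturbing a vanishing column of a factorization is an established technique [16], which Appendices D and E adapt to small columns. Related bounds at second-order stationary points appear in [17] for semidefinite programs and in [18] for nuclear norm regularization. The saddle-escape argument in Appendix F is that of Jin et al. [19], reproduced because our smoothness bounds are local.

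## 6 Summary

ICGs attain the optimal rate in cut metric without a random rank and without a global optimizer. For continuous affiliations, the original loss works at every rank. Dropout extends this to all affiliation models, and weight decay gives a guarantee for perturbed GD.

Some limitations remain. We do not know whether the unpenalized loss works at every rank for hard communities. Theorem 3.3 does not provide a fast way to find an improving replacement. Theorem 4.3 uses fixed magnitudes and a small gain, so its affiliations stay close to $1/2$, and its constants and exponent of $K$ are not optimized.

## A Proof of the regularity lemma at every rank

Multiply all adjacency matrices by $\sqrt{\alpha/E}$ and all signals by $\sqrt{\beta/N}$. This preserves $[\mathcal Q]_K$ and makes the norms $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm op}$ unweighted.

Let $\mathcal M_k$ be the set of pairs $(C,P)$, with $C$ symmetric, whose columns all lie in one subspace of dimension at most $k$. Put $\ell_k=\min_{h\in\mathcal M_k}\|g-h\|_{\rm F}^2$.

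For a subspace with orthogonal projection $\Pi$, the best pair is $(\Pi A\Pi,\Pi S)$. Its residual is orthogonal to every pair with columns in that subspace. By compactness, $\ell_k$ is attained on a subspace of dimension $\min(k,N)$.

**Lemma A.1.** *If $\mathcal Q$ has non-empty interior, then $\mathcal M_{K-2}\subseteq[\mathcal Q]_K\subseteq\mathcal M_K$.*

*Proof.* The second inclusion is clear. For the first, write $C=\sum_{i=1}^{K-2}\lambda_i\phi_i\phi_i^\top$, with the columns of $P$ in the span of the $\phi_i$. Let $q_0$ be an interior point of $\mathcal Q$, and choose $t>0$ so small that every $q_i=q_0+t\phi_i$ lies in $\mathcal Q$. Then

$$\sum_i\frac{\lambda_i}{t^2}q_iq_i^\top=C+q_0z^\top+zq_0^\top,\qquad z=\sum_i\lambda_i\Big(\frac{q_0}{2t^2}+\frac{\phi_i}t\Big).$$

For small $s>0$, the vectors $q_\pm=q_0\pm sz$ also lie in $\mathcal Q$, and

$$q_+q_+^\top-q_-q_-^\top=2s(q_0z^\top+zq_0^\top).$$

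So the $K$ communities $q_1,\dots,q_{K-2},q_+,q_-$ represent $C$. Their span contains $q_0$, hence every $\phi_i$, hence the columns of $P$. ∎

**Lemma A.2.**

*(i) $\ell_{K-2}-\ell_{K+2}\le4\|g\|_{\rm F}^2/(K+2)$.*

*(ii) If $k>2D$, then $\ell_{k-1}-\ell_k\le\sigma_{k-2D}(A)^2$.*

*Proof.* (i) Take an optimal subspace for $\ell_{K+2}$ and an orthonormal eigenbasis $\phi_i$ of $\Pi A\Pi$ on it. The optimal pair is the sum of the terms $(\lambda_i\phi_i\phi_i^\top,\phi_i\phi_i^\top S)$. Add zero terms if needed, so that there are $K+2$ of them. They are orthogonal to each other and to the residual, so their squared norms sum to at most $\|g\|_{\rm F}^2$. Deleting the four smallest proves the claim.

(ii) If $k>N$, both sides vanish. Otherwise let $(C,P)$ be optimal, on a subspace $W$ of dimension $k$, and put $s=\sigma_{k-2D}(A)$. Since $\sigma_j(\Pi A\Pi)\le\sigma_j(A)$, at least $2D+1$ eigenvalues of $C$ on $W$ lie in $[-s,s]$. So $D+1$ of them lie all in $[0,s]$ or all in $[-s,0]$. The span of their eigenvectors contains a vector $x\ne0$ with $x^\top P=0$, and this vector satisfies $|Cx|^2\le s|x^\top Cx|$.

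If $Cx=0$, put $C'=C$. Otherwise use Wedderburn's rank reduction,

$$C'=C-\frac{Cxx^\top C}{x^\top Cx}.$$

In both cases, the columns of $(C',P)$ lie in $W\cap x^\perp$ and $\|C-C'\|_{\rm F}\le s$. Since $C-C'$ is orthogonal to $A-C$, the squared error rises by at most $s^2$. ∎

*Proof of Theorem 3.1.* Write $g-h=(B,Z)$. Let $v$ be a unit eigenvector of $B$ whose eigenvalue $\lambda$ has largest modulus, and let $u$ be a leading unit left singular vector of $Z$. Adding $(\lambda vv^\top,uu^\top Z)$ to $h$ gives an element of $\mathcal M_{K+2}$ and lowers the squared error by exactly $\|g-h\|_{\rm op}^2$. By Lemma A.1,

$$\|g-h\|_{\rm op}^2\le(1+\delta)^2\ell_{K-2}-\ell_{K+2}\le\ell_{K-2}-\ell_{K+2}+(2\delta+\delta^2)\|g\|_{\rm F}^2.$$

Lemma A.2(i) and (1) give (3). Summing Lemma A.2(ii) over $k=K-1,\dots,K+2$ and undoing the scaling gives (4). ∎

## B A model in which a prescribed rank fails

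We prove Proposition 3.2. Let $K=2n$ and $M=2^{15}$. In this appendix, $\|\cdot\|_2$ denotes the root mean square of the entries of a matrix, which is proportional to $\|\cdot\|_{\rm F}$.

**The graph.** Fix a set $I\subset[\frac12,1]$ with $2^K+1$ elements. The nodes are all triples $x=(u,v,s)\in\mathbb R^n\times\mathbb R^n\times\{\pm1\}$ such that

- $u_1\in I$ and $u_2,\dots,u_n\in I\cup(-I)$;
- $v_1=(M+1)\sqrt{n-1}$ and $v_2,\dots,v_n\in\{-\frac{31}2,-\frac{29}2,\dots,\frac{31}2\}$.

Define $G$ and $G_0$ by

$$G(x,x')=\frac{u^\top v'+v^\top u'}{\sqrt{n-1}}=(M+1)(u_1+u_1')+G_0(x,x').$$

Let $\widetilde A$ be obtained from $G$ by clipping $G_0$ to $[-M,M]$ and adding $ss'/10$. The matrix $A=\widetilde A/(3M+3)$ has entries in $[0,1]$. Since $G_0$ is symmetrically distributed, the mean entry of $A$ is at least $1/3$, and so $E\ge N^2/9$.

For independent uniform nodes, $G_0$ is a normalized sum of independent centered variables bounded by $32$. Thus $\mathbb EG_0^4\le3\cdot32^4$. Clipping changes $G_0$ by at most $G_0^2/M$, which gives

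$$\|\widetilde A-G\|_2\le\sqrt3/32+1/10<0.16.$$

**The model.** Let $o_1,\dots,o_n$ be the columns of $O=I_n-\frac2n\mathbf 1\mathbf 1^\top$. This matrix is orthogonal and has no zero entry. For $\tau>0$, let $\mathcal Q$ consist of all indicators and the $K$ *special* functions

$$e_i^\top(u+\tau v),\qquad o_i^\top(u-\tau v)\qquad(i\in[n]).$$

Giving the first $n$ magnitude $1$ and the others magnitude $-1$ produces $2\tau\sqrt{n-1}\,G$. So $G\in[\mathcal Q]_K$.

**Claim.** *For small $\tau$, every $C\in[\mathcal Q]_K$ that omits a special function has $\|G-C\|_2\ge0.45$.*

Fix a proper subset of the special functions, and at most $K$ indicators whose rank-one matrices are linearly independent. There are finitely many such choices, so it suffices to treat one.

We first show that all the chosen rank-one matrices are linearly independent at $\tau=0$. A dependence would express $u^\top Wu'$ as a combination of the indicator matrices, where

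$$W=\operatorname{diag}(a)-O\operatorname{diag}(b)O^\top$$

and some coordinate of $(a,b)$ is zero. Such a combination has at most $2^K$ distinct rows. The vectors $u'$ span $\mathbb R^n$, so $Wu$ takes at most $2^K$ values. Each coordinate of $u$ ranges freely over more than $2^K$ values, so $W=0$. Then $a_iO_{ij}=O_{ij}b_j$ for all $i,j$. All coordinates of $(a,b)$ are therefore equal, hence zero, and the dependence is trivial.

It follows that the distance from $G$ to the span is continuous at $\tau=0$. It remains to bound it there.

For a uniform node, let $Y$ record $u$ and the values of the chosen indicators. The Shannon entropies, in bits, satisfy

$$\sum_{i\ge2}\operatorname{Ent}(v_i\mid Y)\ge\operatorname{Ent}(v\mid Y)\ge5(n-1)-K\ge2(n-1).$$

A variable $X$ on a grid of unit spacing has entropy at most $\frac12\log_2\big(2\pi e(\operatorname{Var}X+\frac1{12})\big)$. This standard bound follows by adding independent uniform noise and comparing with a Gaussian. By Jensen's inequality, $\Sigma=\mathbb E\operatorname{Cov}(v\mid Y)$ therefore satisfies

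$$\frac{\operatorname{Tr}\Sigma}{n-1}\ge\frac{16}{2\pi e}-\frac1{12}>0.85.$$

At $\tau=0$ and for fixed $x'$, both $C(x,x')$ and $u^\top v'$ are functions of $Y$. The first row and column of $\Sigma$ vanish, and $u_2',\dots,u_n'$ are independent and centered, with variance at least $1/4$. Hence

$$\|G-C\|_2^2\ge\frac{\mathbb E\,u'^\top\Sigma u'}{n-1}\ge\frac{0.85}4>0.46^2.$$

This proves the claim.

**Conclusion.** A $\frac12$-minimizer $C$ for $\widetilde A$ has error below $0.24$. An ICG omitting a special function has error at least $0.29$. So $C$ uses exactly the special functions and does not depend on $s,s'$. Consequently,

$$\mathbb E[(\widetilde A-C)ss']=1/10.$$

On one of the four blocks determined by $(s,s')$, the residual then sums to at least $N^2/40$ in absolute value. Since $E\le N^2$, rescaling proves the proposition with $c=1/(120(M+1))$. ∎

## C A local regularity lemma in Hilbert spaces

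**Lemma C.1.** *Let $g$ be an element of a real Hilbert space, and let $\mathcal D$ be a subset closed under scalar multiplication. Let $h_1,\dots,h_K\in\mathcal D$ and $h=\sum_kh_k$. Suppose that no replacement of one $h_k$ by an element of $\mathcal D$ lowers $\|g-h\|^2+\sum_k\|h_k\|^2$ by more than $\gamma\|g\|^2$. Then every unit vector $u\in\mathcal D$ satisfies*

$$\langle g-h,u\rangle^2\le\Big(\frac1{K+1}+2\gamma\Big)\|g\|^2.$$

*Proof.* Put $z=g-h$, $a=\langle z,u\rangle$ and $b=\langle h,u\rangle$. Replacing $h_k$ by $tu$ changes the loss by

$$2\langle z,h_k\rangle-2t\langle z+h_k,u\rangle+2t^2\ \ge\ -\gamma\|g\|^2.$$

Average over $k$ and take $t=(a+b/K)/2$. This gives

$$(a+b/K)^2\le\frac4K\langle z,h\rangle+2\gamma\|g\|^2.$$

Also, $4\langle z,h\rangle=\|g\|^2-\|z-h\|^2\le\|g\|^2-(a-b)^2$. Therefore

$$\frac{K+1}K\Big(a^2+\frac{b^2}K\Big)=\Big(a+\frac bK\Big)^2+\frac{(a-b)^2}K\le\Big(\frac1K+2\gamma\Big)\|g\|^2,$$

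which implies the claim. ∎

*Proof of Theorem 3.3.* Write $g-h=(B,Z)$ and $\eta=\|g\|_{\rm F}\sqrt{1/(K+1)+2\gamma}$. Put $b(U)=\frac\alpha E\mathbf 1_U^\top B\mathbf 1_U$. Applying the lemma in the direction $(\mathbf 1_U\mathbf 1_U^\top,0)$ gives $|b(U)|\le\eta\sqrt{\alpha/E}\,|U|$. Since $B$ is symmetric,

$$\frac{2\alpha}E\mathbf 1_U^\top B\mathbf 1_V=b(U\cup V)+b(U\cap V)-b(U\setminus V)-b(V\setminus U).$$

The four sets have total size at most $2N$, so the graph part of the cut norm is at most $\eta\sqrt\alpha N/\sqrt E$. Each pair $(0,\mathbf 1_Ue_d^\top)$ lies in $[\mathcal Q]$ and has norm at most $\sqrt\beta$. So the signal part is at most $\eta\sqrt\beta$. ∎

## D Local minima of the original loss

*Proof of Theorem 4.1.* Rescale as in Appendix A and write $g-h=(B,Z)$. The sigmoid is a diffeomorphism onto $(0,1)$, so we may use the entries of $Q$ as coordinates. Hold the communities with $r_k=0$ fixed, and let $Q$, $F$ and $J=\operatorname{diag}(r)$ refer to the others. The first-order conditions give

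$$Q^\top Z=0,\qquad2BQJ+ZF^\top=0.\tag{6}$$

Thus $Q^\top BQ=0$. So $C=\Pi A\Pi$, where $\Pi$ projects onto the range of $Q$, and $\sigma_j(C)\le\sigma_j(A)$ for all $j$.

Fix a unit vector $v$ and $b\in\mathbb R^D$, and put

$$\lambda=\frac{v^\top Bv+v^\top Zb}{1+|b|^2/2}.$$

We show that $|\lambda|\le m:=\sigma_{K_0-D}(A)$. We may assume $\lambda\ne0$.

Let $c$ satisfy $F^\top J^{-1}c=0$, and put $u=Qc$. By (6), $Bu=0$ and $u^\top Z=0$. So the projection $\bar v$ of $v$ onto $u^\perp$ gives the same value of $\lambda$. Along the line $(Q+t\bar vc^\top J^{-1},\ F+tcb^\top)$, the ICG equals

$$h+t\,(\bar vu^\top+u\bar v^\top,\ ub^\top)+t^2(c^\top J^{-1}c)\,(\bar v\bar v^\top,\ \bar vb^\top).$$

The coefficient of $t^2$ in the loss is non-negative. Since $\bar v\perp u$ and $|\bar v|\le1$, this yields $|Qc|^2\ge\lambda\,c^\top J^{-1}c$. The admissible vectors $c$ form a subspace of codimension at most $D$. Hence $Q^\top Q-\lambda J^{-1}$ has at most $D$ negative eigenvalues.

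Let $n_-$ count negative eigenvalues. Computing the inertia of

$$\begin{pmatrix}-I_N&Q\\Q^\top&-\lambda J^{-1}\end{pmatrix}$$

through each of its two Schur complements gives

$$n_-(-\lambda J^{-1})+n_-(C/\lambda-I_N)=N+n_-(Q^\top Q-\lambda J^{-1})\le N+D.$$

The first term is at least $K_0$. So $C/\lambda$ has at least $K_0-D$ eigenvalues that are at least $1$, and $|\lambda|\le m$.

Taking $b=0$ gives $\sigma_1(B)\le m$. Taking $|b|=\sqrt2$, with either sign of $b$, gives $\sigma_1(Z)\le\sqrt2\,m$. Thus $\|g-h\|_{\rm op}\le\sqrt3\,m$. Finally, the rescaled $A$ has squared norm $\alpha\le1$, so $m^2\le1/(K_0-D)$, and (1) gives the cut bound. ∎

**A sign condition is necessary.** Let $N>K$ be even, and let $s\in\{\pm1\}^N$ be orthogonal to $\mathbf 1$. Let $W$ have $K-1$ orthonormal columns orthogonal to both vectors. For small $\eta>0$, take

$$A=\tfrac12\mathbf 1\mathbf 1^\top-\tfrac14ss^\top+\eta^2WW^\top,\qquad Q=[\,2^{-1/2}\mathbf 1,\ \eta W\,]\,O,\qquad r=\mathbf 1,$$

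where $O$ is orthogonal with first row $K^{-1/2}\mathbf 1^\top$. The entries of $A$ and $Q$ lie in $(0,1)$, and $QQ^\top$ is the positive semidefinite matrix nearest to $A$. All nearby parameters give positive semidefinite matrices, so this is a local minimum. Its residual is $-\frac14ss^\top$, whose cut norm is at least $1/16$.

## E From a large cut error to negative curvature

We prove Theorem 4.2. Divide the weights by $\Lambda$, and divide $g$ and $h$ by $\varepsilon$. This leaves $L$ unchanged and divides the cut error by $\Lambda\varepsilon=\sqrt{\Lambda/K}\,\|g\|_{\rm F}$. Now

$$L=\|g-h\|_{\rm F}^2+\tfrac12\|\theta\|^2,\qquad C=\kappa^{-2}\sum_k(-1)^kq_kq_k^\top,\qquad P=\frac1{4\kappa}\sum_kq_ky_k^\top.$$

By the definition of $\pi$, a matrix whose $(i,j)$ entry is bounded by $|x_i|$ has Frobenius norm at most $\|x\|_\pi$. The same holds for its transpose, and for a signal whose $i$-th row has length at most $|x_i|$.

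The sigmoid $\varphi$ satisfies $|\varphi'|\le\frac14$, $|\varphi''|\le\frac1{10}$ and $|\varphi'''|\le\frac18$, with $\varphi(0)=\frac12$, $\varphi'(0)=\frac14$ and $\varphi''(0)=0$. Consequently,

$$\Big|\varphi'(s)\varphi(t)-\frac18\Big|\le\frac{|s|}{20}+\frac{|t|}{16},\quad\Big|\varphi'(s)\varphi'(t)-\frac1{16}\Big|\le\frac{|s|+|t|}{40},\quad|\varphi''(s)|\le\frac{|s|}8.\tag{7}$$

**Two small communities.** Since $L(\theta)\le2K$, we have $\|g-h\|_{\rm F}\le\sqrt{2K}$ and $\|\theta\|^2\le4K$. Fix a sign $\omega\in\{\pm1\}$. Among the $K/2$ indices with $(-1)^k=\omega$, two indices $k,l$ together contribute at most $16$ to $\|\theta\|^2$. Put

$$a=\|x_k\|_\pi+\|x_l\|_\pi,\qquad c=|y_k|+|y_l|.$$

Then $a\le\sqrt{32}$ and $a+c\le8$.

Fix $v\in[-1,1]^N$ and $b\in\mathbb R^D$ with $|b|\le1$. Let $\xi$ equal $(v,b)$ at index $k$, equal $-(v,b)$ at index $l$, and vanish elsewhere. Then $\xi\in\Theta_0$ and $\|\xi\|^2\le4$. Dots denote derivatives along $\theta+t\xi$ at $t=0$.

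**First derivative.** We have $\dot C=\omega(M+M^\top)$, where

$$M_{ij}=\kappa^{-1}v_i\big[\varphi'(\kappa x_{k,i})\varphi(\kappa x_{k,j})-\varphi'(\kappa x_{l,i})\varphi(\kappa x_{l,j})\big].$$

By (7), $\|\dot C\|_{\rm F}\le2(\frac1{20}+\frac1{16})a=\frac9{40}a$. Also,

$$\dot P=\frac1{4\kappa}\big[(q_k-q_l)b^\top+\dot q_ky_k^\top+\dot q_ly_l^\top\big],\qquad\|\dot P\|_{\rm F}\le\frac{a+c}{16}.$$

Hence $\|\dot h\|_{\rm F}^2\le1.62+0.25<2$.

**Second derivative.** With sums over $m\in\{k,l\}$,

$$\ddot C=\frac\omega{\kappa^2}\sum_m\big(2\dot q_m\dot q_m^\top+\ddot q_mq_m^\top+q_m\ddot q_m^\top\big),\qquad\ddot P=\frac1{4\kappa}\sum_m\big(2\dot q_m\dot y_m^\top+\ddot q_my_m^\top\big).$$

By (7), the $(i,j)$ entry of $\ddot C-\frac\omega4vv^\top$ has modulus at most

$$\kappa\Big(\frac1{20}+\frac18\Big)\sum_m(|x_{m,i}|+|x_{m,j}|).$$

So this matrix has norm at most $\frac7{20}\kappa a\le2\kappa$. Similarly, $|\varphi''|\le\frac1{10}$ gives

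$$\|\ddot P-\tfrac14vb^\top\|_{\rm F}\le\kappa\Big(\frac a{20}+\frac c{40}\Big)\le0.4\kappa.$$

**Conclusion.** The hypothesis on the Hessian says that

$$2\|\dot h\|_{\rm F}^2-2\langle g-h,\ddot h\rangle+\|\xi\|^2\ge-\tfrac14\|\xi\|^2.$$

Since $\kappa\sqrt{2K}\le1/5$, the estimates above give

$$\langle g-h,(\omega vv^\top,vb^\top)\rangle\le2\big(4+5+4.8\,\kappa\sqrt{2K}\big)\le20.\tag{8}$$

This holds for both signs $\omega$ and all admissible $v,b$.

Write $g-h=(B,Z)$. Taking $b=0$ gives $|\langle B,vv^\top\rangle|\le20\max_iv_i^2$. For $v_\pm=(\mathbf 1_U\pm\mathbf 1_V)/2$, symmetry then yields

$$|\langle B,\mathbf 1_U\mathbf 1_V^\top\rangle|=|\langle B,v_+v_+^\top\rangle-\langle B,v_-v_-^\top\rangle|\le25.$$

For the signal, average (8) over the two signs $\omega$, with $v=\mathbf 1_U$ and $b=\pm e_d$. This bounds the signal part of the cut norm by $20$, for a total of $45$. ∎

## F Convergence of perturbed gradient descent

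We keep the normalization of Appendix E and regard $L$ as a function on $\Theta_0$.

**Lemma F.1.** *For $\kappa=\pi_{\min}/(4K)$, the first three derivatives of $L$ have norm $O(\Xi K^{3/2})$ on the ball $\|\theta\|\le2\sqrt K+1$.*

*Proof.* Let $\psi(t)=\kappa^{-2}\big(\varphi(\kappa t)-\frac12-\frac{\kappa t}4\big)$, applied entrywise, and put $u_k=x_k/4+\kappa\psi(x_k)$. Then $q_k=\frac12\mathbf 1+\kappa u_k$. On $\Theta_0$ the negative powers of $\kappa$ cancel, leaving

$$C=\sum_k(-1)^ku_ku_k^\top+\tfrac12(\mathbf 1\zeta^\top+\zeta\mathbf 1^\top),\qquad P=\tfrac14\sum_ku_ky_k^\top,$$

where $\zeta=\sum_k(-1)^k\psi(x_k)$.

The function $\psi$ and its first two derivatives vanish at $0$, and $|\psi'''|\le\kappa/8$. Also, $\max_i|x_i|\le\pi_{\min}^{-1/2}\|x\|_\pi$. So the third derivatives of $\theta\mapsto(\psi(x_k))_k$ and $\theta\mapsto\zeta$ have norm at most $\kappa/(8\pi_{\min})\le1/K$.

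Say that a map has *order $s$* if its $j$-th derivative is $O(K^{(s-j)/2})$ on the ball, for $0\le j\le3$. By Taylor's theorem, $\zeta$, $(u_k)_k$ and $(y_k)_k$ have order $1$. By the Leibniz rule, orders add under bounded bilinear maps. We have

$$\|uu'^\top\|_{\rm F}\le\sqrt\Xi\,\|u\|_\pi\|u'\|_\pi,\qquad\|uy^\top\|_{\rm F}\le\|u\|_\pi|y|.$$

Together with Cauchy–Schwarz over $k$, this shows that $h/\sqrt\Xi$ has order $2$. Since $\|g\|_{\rm F}=\sqrt K$, the map $L/\Xi$ has order $4$, which proves the lemma. ∎

*Proof of Theorem 4.3.* Choose $c_1\ge1$ so that $H$ bounds the three derivatives in Lemma F.1. A point with $L\le2K$ has norm at most $2\sqrt K$, and a gradient step from it has length at most $1$. So the usual descent inequality applies:

$$L(\theta_{t+1})\le L(\theta_t)-\tfrac H2\|\theta_{t+1}-\theta_t\|^2.\tag{9}$$

Each round starts with $L\le K$, and the perturbation raises $L$ by at most $\Delta$. Hence (9) holds throughout. There are at most $K/\Delta+1$ rounds, and so $O(KT^4)$ steps, as claimed.

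Our gain satisfies $\kappa^2\le1/(50K)$. By Theorem 4.2, it remains to bound the probability of stopping at a point $\theta$ where $M=\nabla^2L(\theta)$ has least eigenvalue $-\mu<-\frac14$. Let $\xi$ be a corresponding eigenvector, and put

$$\lambda=1+\mu/H\ge e^{1/(5H)}.$$

This is the operator norm of $I-M/H$.

Call a perturbation *stuck* if it makes the algorithm stop in this round. After a stuck perturbation, the gradient steps lower $L$ by less than $2\Delta$. By (9) and Cauchy–Schwarz, every iterate then satisfies

$$\|\theta_t-\theta\|\le\Delta/H+\sqrt{4T\Delta/H}\le\frac1{3T}.$$

Take two stuck perturbations whose difference $d_0$ is parallel to $\xi$. The difference of their iterates obeys $d_{t+1}=(I-M_t/H)d_t$, where $M_t$ is the average Hessian on the segment between them. The bound on the third derivative gives $\|M_t-M\|\le H/(3T)$. Expanding the product,

$$\|d_T-\lambda^Td_0\|\le\Big(\big(\lambda+\tfrac1{3T}\big)^T-\lambda^T\Big)\|d_0\|\le\tfrac12\lambda^T\|d_0\|.$$

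Since $\|d_T\|\le1$, it follows that $\|d_0\|\le2e^{-T/(5H)}$.

Thus the stuck perturbations meet each line parallel to $\xi$ in a set of length at most $2e^{-T/(5H)}$. Let $n=\dim\Theta_0\le K(N+D)$. The volumes of the unit balls in dimensions $n-1$ and $n$ have ratio at most $\sqrt n$. A union bound over the rounds therefore bounds the failure probability by

$$\Big(\frac K\Delta+1\Big)\frac{2H\sqrt n}\Delta\,e^{-T/(5H)}.$$

This is at most $p$ when $c_2$ is a sufficiently large absolute constant. ∎
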